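\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\bf The Exact Threshold for Identifying Principal Causal Effects
with an Auxiliary Variable and Unknown Stratum Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal stratification compares potential outcomes among units that share
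both potential values of an intermediate variable. An auxiliary variable that
is independent of the outcome within strata identifies these comparisons if
the joint distribution of the two potential values is already known, for
example through monotonicity or a specified copula. We determine when this
knowledge is unnecessary. Let the intermediate variable, the outcome and the
auxiliary variable have $K$, $M$ and $L$ categories, and let $m=\min(M,K)$.
With the joint distribution unrestricted, the principal causal effects are
generically and globally identifiable if and only if $M>K/2$ and
$L\ge K+K(K-1)^2/(2Km-K^2-1)$. The joint distribution is then identifiable as
well. Otherwise, generically, no principal causal effect is even locally
identifiable. At both ends of this range we give explicit solutions under rank
conditions on the observed distribution. In particular, three trials suffice
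for a binary intermediate variable without monotonicity, where only local
identifiability was known. We also show that the effects for a continuous
intermediate variable can be recovered from a sufficiently rich outcome, but
that auxiliary independence is essentially uninformative if the outcome has
finitely many values.
\end{abstract}

\section{Introduction}

Many studies record a variable that responds to the treatment and precedes the
outcome, such as the dose taken or a surrogate endpoint. Frangakis and Rubin
(2002) classified units by the pair of values this variable would take under
treatment and under control. The classes are the principal strata, and the
average treatment effects within them are the principal causal effects (PCEs).

A unit reveals only one member of the pair. This leaves two unknowns: the
proportions of the strata, and the outcome distributions within them. The
first is usually settled by assumption. Angrist, Imbens and Rubin (1996) used
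monotonicity, and Koch and Imai (2026) characterized the support restrictions
that identify a joint distribution of potential values. Lu, Jiang and Ding
(2023) specified a copula. Wu and Antonelli (2024) showed that an association
parameter can be learned from the outcome under strong parametric constraints.

Auxiliary variables have mainly served to settle the second unknown. Ding et
al.\ (2011) used a baseline variable that is independent of the outcome within
strata. Jiang and Ding (2021) named this condition \emph{auxiliary
independence} and developed its general theory. When both potential values
vary, their Theorems 7 and 8 (numbered as in the arXiv version) identify the
PCEs under rank or completeness conditions, provided that the stratum
proportions given the auxiliary variable are identified by other means. The
closest result without this proviso is due to Jiang, Ding and Geng (2016), who
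took the trial in a collection of trials as the auxiliary variable. For a
binary intermediate variable and a binary outcome, they showed that local
identifiability needs three trials and gave a Jacobian criterion for it. They
obtained neither global identifiability nor a closed form. Wu and Mao (2025)
proved global identifiability in the binary case with four trials, under a
different assumption: the transition from the control responses to the treated
responses is common to all trials.

This paper shows that auxiliary independence can settle both unknowns. Our
main result is a necessary and sufficient condition for generic global
identifiability, valid for all numbers of categories of the three variables.
The outcome may have fewer categories than there are strata in an observed
group, and slightly more than half as many is enough. We add two explicit
identification formulas and two results for continuous intermediate variables.

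Several tools come from other fields. We use generic identifiability in the
sense of Allman, Matias and Rhodes (2009). Deducing global uniqueness from a
tangent hyperplane follows work on secant varieties and tensors (Chiantini and
Ciliberto, 2002; Chiantini and Ottaviani, 2012) and on rigidity (Connelly,
2005). Counting linear maps according to their ranks follows Schofield (1992).
Shared factors have been recovered by intersecting subspaces in multiview
analysis (S{\o}rensen, Kanatsoulis and Sidiropoulos, 2021). The main new step
is Lemma~\ref{lem:key}, a dimension bound that verifies the tangent hyperplane
criterion for all sizes of the problem at once.

We write $A\ind B\mid C$ for conditional independence. A property holds
\emph{generically}, or at a \emph{general} point, if it holds outside a proper
algebraic subset. In a Euclidean parameter space the exceptions then have
Lebesgue measure zero.

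\section{Notation and Assumptions}

Write $Z\in\{0,1\}$ for the treatment, $S$ for the intermediate variable, $Y$
for the outcome and $W$ for the auxiliary variable. The potential values under
treatment $z$ are $S_z$ and $Y_z$, with $Y_z$ integrable. We observe
$(W,Z,S,Y)$, where $S=S_Z$ and $Y=Y_Z$. The principal stratum is
$U=(S_1,S_0)$, and the PCEs are $\tau_u=\E(Y_1-Y_0\mid U=u)$.

\begin{assumption}\label{a:rand}
$Z\ind(Y_1,Y_0,S_1,S_0)\mid W$, and $0<\pr(Z=1\mid W)<1$.
\end{assumption}

\begin{assumption}[auxiliary independence]\label{a:aux}
$Y_z\ind W\mid U$ for $z=0,1$.
\end{assumption}

These are Assumptions 1 and 3 of Jiang and Ding (2021), with overlap made
explicit. We do not assume that $\pr(S_1,S_0\mid W)$ is known. Let $f_u$ and
$g_u$ be the distributions of $Y_1$ and $Y_0$ given $U=u$. Label the observed
group $\{Z=1,S=a\}$ by $a$ and the group $\{Z=0,S=b\}$ by $b'$. The stratum
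$u=(a,b)$ appears in exactly the two groups $a$ and $b'$. We write $u\sim\nu$
if $u$ appears in group $\nu$. Table~\ref{tab:map} summarizes the results.

\begin{table}[ht]
\centering
\caption{Overview of the results, all with $\pr(S_1,S_0\mid W)$ unknown.}
\label{tab:map}
\begin{tabular}{llll}\hline
 & $S$ & $Y$ & Conclusion\\\hline
Theorem~\ref{thm:main} & Discrete & Discrete & Necessary and sufficient condition\\
Theorem~\ref{thm:richY} & Discrete & General & Explicit solution, $L\ge2K-1$\\
Theorem~\ref{thm:richW} & Discrete & Discrete & Explicit solution, $L\ge K^2$\\
Theorem~\ref{thm:general} & General & General & Sufficient condition\\
Proposition~\ref{prop:empty} & Continuous & Discrete & Non-identification\\\hline
\end{tabular}
\end{table}

\section{Discrete intermediate variable}

Let $S$ have $K\ge2$ categories and let $W$ have $L$ categories, each of the
latter with positive probability. Collect the proportions of stratum $u$ in
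the vector $\pi_u=\{\pr(U=u\mid W=w)\}_w\in\R^L$. For a Borel set $B$, let
$p_a(B)$ and $p_{b'}(B)$ be the observed vectors with entries
$\pr(Y\in B,S=a\mid Z=1,W=w)$ and $\pr(Y\in B,S=b\mid Z=0,W=w)$.
Assumptions~\ref{a:rand} and~\ref{a:aux} give
\begin{equation}\label{eq:mix}
p_a(B)=\sum_b f_{ab}(B)\,\pi_{ab},\qquad
p_{b'}(B)=\sum_a g_{ab}(B)\,\pi_{ab}.
\end{equation}
Conversely, every choice of the probabilities $\theta=(f_u,g_u,\pi_u)_u$ is
compatible with the assumptions. A quantity is \emph{identifiable at} $\theta$
if it has the same value at all parameters that give the same observed
vectors. The competing parameters are not required to be close to $\theta$, to
be generic, or to have positive entries.

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:rand} and~\ref{a:aux} hold and that $Y$ takes
$M\ge2$ distinct real values. Let $m=\min(M,K)$, and consider the inequality
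\begin{equation}\label{eq:threshold}
L\,(2Km-K^2-1)\ \ge\ 2K^2(m-1).
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq:threshold} holds, then $\pr(S_1,S_0\mid W)$, all the
distributions $f_u,g_u$, and all the PCEs are identifiable at generic
$\theta$.
\item[(b)] If \eqref{eq:threshold} fails, then at generic $\theta$ no PCE is
identifiable, even within an arbitrarily small neighborhood of $\theta$.
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:threshold} is equivalent to
\begin{equation}\label{eq:Lstar}
M>\frac K2\qquad\text{and}\qquad
L\ \ge\ K+\left\lceil\frac{K(K-1)^2}{2Km-K^2-1}\right\rceil .
\end{equation}
With known stratum proportions, Theorem 7 of Jiang and Ding (2021) needs
$L\ge K$. The last term in \eqref{eq:Lstar} is therefore the exact number of
further auxiliary categories that replaces this knowledge.

For $M\le K$, \eqref{eq:threshold} says that there are at least as many free
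observed probabilities as parameters. Such a count need not imply local
identifiability in a latent class model, and local identifiability need not
imply global identifiability. Theorem~\ref{thm:main} shows that here the count
is sufficient for every $(K,M,L)$ with $M\le K$. It also shows that outcome
categories beyond the $K$th never reduce the required $L$.

\subsection{An explicit solution with a rich outcome}

Let $\cR_\nu\subset\R^L$ be the span of the vectors $p_\nu(B)$ over all $B$.
The next theorem allows any type of outcome, and its rank conditions involve
only the observed distribution.

\begin{theorem}\label{thm:richY}
Under Assumptions~\ref{a:rand} and~\ref{a:aux}, suppose that
$\dim\cR_\nu=K$ for all $\nu$ and $\dim(\cR_a\cap\cR_{b'})=1$ for all $a,b$.
Then $\theta$ and the PCEs are identifiable. If $x_{ab}$ spans
$\cR_a\cap\cR_{b'}$, then $\pi_{ab}=t_{ab}x_{ab}$, where the $t_{ab}$ are the
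unique solution of $\sum_b t_{ab}x_{ab}=p_a(\R)$ for all $a$.
\end{theorem}

The reason is that a treated group and a control group have just one stratum
in common. The conditions hold whenever the $K$ outcome distributions in each
group are linearly independent and, for each $(a,b)$, the $2K-1$ vectors
$\pi_u$ with $u\sim a$ or $u\sim b'$ are linearly independent. Indeed,
\eqref{eq:mix} then gives $\cR_\nu=\operatorname{span}\{\pi_u:u\sim\nu\}$.

\begin{corollary}\label{cor:binary}
Let $S$ be binary and let Assumptions~\ref{a:rand} and~\ref{a:aux} hold.
Suppose that the two strata in each observed group have different outcome
distributions, and that any three of the four vectors $\pi_u$ are linearly
independent. Then the PCEs are identifiable. If $L=3$ and $Y$ is binary, then,
with $\times$ denoting the cross product,
\[
\pi_{ab}\ \propto\
\{p_a(\{0\})\times p_a(\{1\})\}\times\{p_{b'}(\{0\})\times p_{b'}(\{1\})\}.
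\]
\end{corollary}

\begin{remark}
Corollary~\ref{cor:binary} supplies the global result and the closed form left
open by Jiang, Ding and Geng (2016). The non-monotone model simulated in
Section 5.2 of Jiang and Ding (2021) has $K=M=L=2$, so it falls one auxiliary
category short of the threshold.
\end{remark}

\subsection{An explicit solution with a rich auxiliary variable}

If $M<K$, then $\dim\cR_\nu<K$ and Theorem~\ref{thm:richY} does not apply. We
can instead use all groups together. Let $P$ be the $2KM\times L$ matrix with
rows $p_\nu(\{y\})^\top$, arranged in one block of $M$ rows for each group.
For $u=(a,b)$, let $v_u\in\R^{2KM}$ have $f_u$ in block $a$, $g_u$ in block
$b'$, and zeros elsewhere. Then \eqref{eq:mix} reads
\begin{equation}\label{eq:P}
P=\sum_u v_u\pi_u^\top .
\end{equation}

\begin{theorem}\label{thm:richW}
Under Assumptions~\ref{a:rand} and~\ref{a:aux}, suppose that $P$ has rank
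$K^2$ and that, for each $(a,b)$, the vectors in its column space that vanish
outside blocks $a$ and $b'$ form a line. Then $v_{ab}$ is the point of this
line whose block $a$ sums to one, and $\theta$ and the PCEs are identifiable.
The conditions hold generically if $M>K/2$ and $L\ge K^2$.
\end{theorem}

By Theorem~\ref{thm:main}, the number of auxiliary categories in
Theorem~\ref{thm:richY} is minimal for $M\ge K$, and the number in
Theorem~\ref{thm:richW} is minimal for $M=(K+1)/2$.

\section{General intermediate variable}

\subsection{A rich outcome}

The argument for Theorem~\ref{thm:richY} extends as follows. Let $S$ range
over a compact metric space carrying a finite measure $\mu$ of full support,
and let $Q_u$ be the distribution of $W$ given $U=u$. Consider the model in
which $U$ has a positive continuous density $\rho$ with respect to
$\mu\times\mu$, the maps $u\mapsto f_u,g_u,Q_u$ are continuous in total
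variation, and the families
\[
\{f_{ab}\}_b,\qquad \{Q_{ab}\}_b,\qquad \{g_{ab}\}_a,\qquad \{Q_{ab}\}_a
\]
are injective for every value of the fixed index. Here $\{G_s\}_s$ is
\emph{injective} if $\int\xi(s)G_s\,\mu(ds)=0$ with $\xi$ continuous forces
$\xi=0$. Injectivity of the two $Q$ families is the completeness condition in
Theorem 8 of Jiang and Ding (2021), restricted to continuous functions. Define
measures on the range of $W$ by
\[
\bar p_a(B)=\int f_{ab}(B)\rho(a,b)Q_{ab}\,\mu(db),\qquad
\bar p_{b'}(B)=\int g_{ab}(B)\rho(a,b)Q_{ab}\,\mu(da).
\]
These are the continuous $\mu$-densities of $\pr(S_z\in ds,Y_z\in B,W\in\cdot)$,
so the observed distribution determines them. Let $\bar\cR_\nu$ be the closed
span of the $\bar p_\nu(B)$ in total variation.

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{a:rand} and~\ref{a:aux}, if
$\dim(\bar\cR_a\cap\bar\cR_{b'})\le1$ for all $a,b$, then the distribution of
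$(U,W)$ and the PCEs are identifiable within this model.
\end{theorem}

\begin{example}
Let $S\in[0,1]$, and let $W=(W_1,W_0)$ have a positive density on $[0,1]^2$.
Let $U$ given $W=w$ have density proportional to $h(a,b)\exp(aw_1+bw_0)$, with
$h$ any positive continuous function. Let $Y_z$ given $U$ be Normal with
constant variance and a linear mean in which $S_{1-z}$ has a nonzero
coefficient. Uniqueness of Laplace transforms gives injectivity. Relative to a
common measure equivalent to Lebesgue measure, the elements of $\bar\cR_a$
have densities $e^{aw_1}\phi(w_0)$, and those of $\bar\cR_{b'}$ have densities
$e^{bw_0}\psi(w_1)$. Only multiples of $e^{aw_1+bw_0}$ have both forms, so
Theorem~\ref{thm:general} applies.
\end{example}

\subsection{A discrete outcome}

The requirement $M>K/2$ suggests that a discrete outcome cannot resolve a
continuum of strata. In fact Assumption~\ref{a:aux} then has almost no
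content.

\begin{proposition}\label{prop:empty}
Let $S\in[0,1]$ and let $Y$ take $M$ values. Take any distribution satisfying
Assumption~\ref{a:rand} under which, for each value $t$ of $(Y_1,Y_0)$, the
measure $\pr\{U\in du,(Y_1,Y_0)=t\mid W=w\}$ has a density that is Lipschitz
and bounded away from zero, uniformly in $w$. For every large integer $N$,
there is a distribution that satisfies Assumptions~\ref{a:rand}
and~\ref{a:aux}, has the same observed distribution, and gives the same
probability to $\{U\in\Delta,(Y_1,Y_0)=t\}$ for every $t$ and every square
$\Delta$ of the regular $N\times N$ grid.
\end{proposition}

Thus any average effect over a rectangle of strata that such a distribution
can produce without auxiliary independence can be approached with it. For
discrete outcomes, a restriction such as the known copula of Jiang and Ding
(2021) remains necessary.

\section{Numerical examples}

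Table~\ref{tab:L} evaluates \eqref{eq:Lstar}. For instance, a binary outcome
and nine trials generically identify all nine PCEs of a three-level surrogate.
With a four-level surrogate and a binary outcome, no number of trials does.

\begin{table}[ht]
\centering
\caption{The smallest $L$ giving generic identifiability. A dash means that
none exists.}\label{tab:L}
\begin{tabular}{cccccc}\hline
 & $M=2$ & $M=3$ & $M=4$ & $M=5$ & $M\ge6$\\\hline
$K=2$ & 3 & 3 & 3 & 3 & 3\\
$K=3$ & 9 & 5 & 5 & 5 & 5\\
$K=4$ & -- & 10 & 7 & 7 & 7\\
$K=5$ & -- & 25 & 11 & 9 & 9\\
$K=6$ & -- & -- & 20 & 13 & 11\\\hline
\end{tabular}
\end{table}

To illustrate Corollary~\ref{cor:binary}, suppose that three trials give
\[
\begin{array}{c|cccc}
\nu & 1 & 0 & 1' & 0'\\\hline
100\,p_\nu(\R) & (80,40,30)&(20,60,70)&(60,20,70)&(40,80,30)\\
100\,p_\nu(\{1\}) & (61,29,23)&(8,32,22)&(34,14,55)&(10,14,5)
\end{array}
\]
Intersecting the planes and matching the totals yields
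$10\pi_{11}=(5,1,2)$, $10\pi_{10}=(3,3,1)$, $10\pi_{00}=(1,5,2)$ and
$10\pi_{01}=(1,1,5)$. Solving \eqref{eq:mix} then gives
$(\tau_{11},\tau_{10},\tau_{00},\tau_{01})=(0.3,\,0.4,\,0.5,\,-0.7)$.

\section{Discussion}

\subsection{Summary and extensions}

The two arms are mixtures with shared weights, and this sharing carries
information about the joint distribution of $(S_1,S_0)$.
Theorem~\ref{thm:main} says exactly when the information is generically
sufficient. We have taken the numbers of categories to be the same in both
arms, and we have not studied estimation, which may be unstable near the
exceptional set.

\subsection{Comparing two strategies}

Specifying the joint distribution needs fewer auxiliary categories and places
no demand on the outcome. Learning it avoids monotonicity and copulas, but
requires the outcome to distinguish the strata within an observed group.
Generic statements do not cover submodels of measure zero. Thus
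Theorem~\ref{thm:main}(b) is consistent with identification from two trials
under monotonicity, and Theorem~\ref{thm:main}(a) makes no claim when $Y_z$
depends on $U$ only through $S_z$. Theorems~\ref{thm:richY}
and~\ref{thm:richW} give conditions that can be checked at a particular
observed distribution.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Allman, E. S., C. Matias and J. A. Rhodes (2009). Identifiability of
parameters in latent structure models with many observed variables.
\emph{Ann. Statist.} 37, 3099--3132.
\item Angrist, J. D., G. W. Imbens and D. B. Rubin (1996). Identification of
causal effects using instrumental variables. \emph{J. Amer. Statist. Assoc.}
91, 444--455.
\item Chiantini, L. and C. Ciliberto (2002). Weakly defective varieties.
\emph{Trans. Amer. Math. Soc.} 354, 151--178.
\item Chiantini, L. and G. Ottaviani (2012). On generic identifiability of
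3-tensors of small rank. \emph{SIAM J. Matrix Anal. Appl.} 33, 1018--1037.
\item Connelly, R. (2005). Generic global rigidity. \emph{Discrete Comput.
Geom.} 33, 549--563.
\item Ding, P., Z. Geng, W. Yan and X.-H. Zhou (2011). Identifiability and
estimation of causal effects by principal stratification with outcomes
truncated by death. \emph{J. Amer. Statist. Assoc.} 106, 1578--1591.
\item Frangakis, C. E. and D. B. Rubin (2002). Principal stratification in
causal inference. \emph{Biometrics} 58, 21--29.
\item Harris, J. (1992). \emph{Algebraic Geometry: A First Course}. Springer.
\item Jiang, Z. and P. Ding (2021). Identification of causal effects within
principal strata using auxiliary variables. \emph{Statist. Sci.} 36, 493--508.
arXiv:2008.02703.
\item Jiang, Z., P. Ding and Z. Geng (2016). Principal causal effect
identification and surrogate end point evaluation by multiple trials.
\emph{J. R. Stat. Soc. B} 78, 829--848.
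\item Koch, B. and K. Imai (2026). A general framework for identifying the
joint potential outcome distribution through support restrictions.
arXiv:2611.31900.
\item Lu, S., Z. Jiang and P. Ding (2023). Principal stratification with
continuous post-treatment variables: nonparametric identification and
semiparametric estimation. arXiv preprint.
\item Schofield, A. (1992). General representations of quivers. \emph{Proc.
London Math. Soc.} 65, 46--64.
\item S{\o}rensen, M., C. I. Kanatsoulis and N. D. Sidiropoulos (2021).
Generalized canonical correlation analysis: a subspace intersection approach.
\emph{IEEE Trans. Signal Process.} 69, 2452--2467.
\item Wu, M. and J. Antonelli (2024). Partial identification of principal
causal effects under violations of principal ignorability. arXiv:2412.06628.
\item Wu, P. and X. Mao (2025). The promises of multiple experiments:
identifying joint distribution of potential outcomes. arXiv:2504.20470.
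\end{list}

\newpage
\begin{center}{\bf\Large Supplementary Materials}\end{center}

Appendix A proves two lemmas and then the theorems. Appendix B proves the
corollary and the proposition.

\section*{Appendix A: Proofs of the theorems}

\subsection*{Appendix A.1: Two lemmas}

We work over $\C$ and use two standard facts (Harris, 1992, Lectures 11 and
14). For a dominant map $\mathcal X\to\mathcal Y$ of irreducible varieties, a
general fiber has dimension $\dim\mathcal X-\dim\mathcal Y$. Moreover, at a
general point of $\mathcal X$ the differential maps onto the tangent space of
$\mathcal Y$.

Let $F=\bigoplus_\nu F_\nu$, with one block $F_\nu=\C^M$ for each of the $2K$
groups. Let $\lambda(x)$ be the sum of the entries of $x$ in the treated
blocks minus the sum in the control blocks. Throughout, $u=(a,b)$. Put
\[
E=\ker\lambda,\qquad E_u=E\cap(F_a\oplus F_{b'}),\qquad
n=2(M-1),\qquad c=2KM-K^2-1 .
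\]
Then $\dim E=K^2+c$, $\dim E_u=n+1$ and $E=\sum_uE_u$. Let $A_u\subset E_u$
consist of the vectors whose blocks $a$ and $b'$ each sum to one. It is an
affine space of dimension $n$ that spans $E_u$. The outcome parameter is
$v=(v_u)_u\in\cA=\prod_uA_u$.

Let $\Gamma$ be the group generated by the permutations of the treated groups,
the permutations of the control groups, and the exchange of the two arms. It
acts on the strata, on $F$, on $E$ and on $\cA$.

\begin{lemma}\label{lem:key}
Let $2\le M\le K-1$, and let $\Gamma$ act on an irreducible variety $\cZ$. Let
$v$ and $N$ be $\Gamma$-equivariant rational maps on $\cZ$, where $v$ is
dominant onto $\cA$ and $N$ takes values in the Grassmannian of subspaces of
codimension $r$ in $E$. Suppose that, at a general point,
\[
v_u\in N,\qquad \dim(N\cap E_u)=n+1-e\quad\text{for all }u,\qquad
N=\sum_u(N\cap E_u).
\]
Let $\cN$ be the closure of the image of $N$. If $e<\min(n,r)$, then
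\begin{equation}\label{eq:key}
K^2e\ \le\ \dim\cN\ <\ (K^2+c)e-nr .
\end{equation}
In particular, $nr<ce$.
\end{lemma}

\begin{proof}
Given a general $N$, each $v_u$ lies in the affine space $N\cap A_u$ of
dimension $n-e$. Since $v$ is dominant, $K^2n\le\dim\cN+K^2(n-e)$. This is the
lower bound. We prove the upper bound in four steps.

\medskip\noindent\emph{Step 1: a configuration of subspaces.}
Fix a general point of $\cZ$. Let $\kappa:F\to X=F/N$ be the quotient map and
let $R=\dim X=r+1$. Define
\[
\Lambda_\nu=\kappa(F_\nu),\quad H_u=\Lambda_a+\Lambda_{b'},\quad
D_\nu=\bigcap_{u\sim\nu}H_u,\quad I_u=D_a\cap D_{b'},\quad
J_u=H_u^\perp\subset X^* .
\]
Since $N\subset E$, we have $\dim H_u=(n+2)-(n+1-e)=e+1$. Since
$\Lambda_\nu\subset D_\nu\subset H_u$ for $u\sim\nu$, we have
$D_a+D_{b'}=H_u$. Regard $f_u$ and $g_u$ as elements of $F_a$ and $F_{b'}$.
Then $\kappa(f_u)=-\kappa(g_u)$ lies in $I_u$, and it is nonzero because
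$\lambda(f_u)=1$.

As $\cZ$ is irreducible, the generic dimension of any sum or intersection of
these spaces is unchanged when $\Gamma$ permutes the indices. Hence there are
integers $q,d\ge0$ such that, for all $u$ and $\nu$,
\[
\dim I_u=q+1,\quad \dim D_\nu=q+d+1,\quad e=q+2d,\quad
\dim J_u=k,\quad\dim D_\nu^\perp=k+d,
\]
where $k=r-e\ge1$. If $d=0$, all the $D_\nu$ coincide. They span $X$, so
$H_u=X$ and $k=0$, which is false. Thus $d\ge1$. Put $\delta=n-e\ge1$ and
$t=M-1-d$. Then
\begin{equation}\label{eq:ints}
q+\delta=2t,\qquad t\ge1,\qquad K\ge M+1=d+t+2 .
\end{equation}

Next we show that
\begin{equation}\label{eq:span}
D_\nu=\sum_{u\sim\nu}I_u,\qquad D_\nu^\perp=\sum_{u\sim\nu}J_u .
\end{equation}
The second equality is the definition of $D_\nu$. For the first, take $\nu=a$;
control groups are symmetric. The $K$ general vectors $f_u$ with $u\sim a$
span $F_a$, so $\Lambda_a\subset\sum_{u\sim a}I_u$. Also
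$\Lambda_a\subset D_a\subset\Lambda_a+\Lambda_{b'}$ gives
$D_a=\Lambda_a+(D_a\cap\Lambda_{b'})\subset\Lambda_a+I_u$.

Within a group, the dimension of a sum of $i$ of the $I_u$ depends only on
$i$. If it is the same for $i$ and $i+1$, then a sum of $i$ of them contains
all the others. So it increases strictly until it reaches $\dim D_\nu$. The
same reasoning applies to the $J_u$ and $D_\nu^\perp$. For distinct
$u_1,\dots,u_i\sim\nu$ with $1\le i\le d+1$, we obtain
\begin{equation}\label{eq:growth}
\dim(I_{u_1}+\dots+I_{u_i})\ge q+i,\qquad
\dim(J_{u_1}+\dots+J_{u_i})\ge k+i-1 .
\end{equation}
Number the categories $1,\dots,K$, and build $X$ by adding
$D_1,D_{1'},D_2,D_{2'},\dots$ in turn. By \eqref{eq:growth}, a space preceded
by $i\ge1$ spaces of the other arm adds at most $\max(d+1-i,0)$ dimensions.
Each $i$ occurs at most twice. Therefore
\begin{equation}\label{eq:R}
R\le(q+d+1)+d(d+1)=q+(d+1)^2 .
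\end{equation}

\medskip\noindent\emph{Step 2: a general section.}
Let $G\subset X^*$ be a general subspace of codimension $k-1$. Then each $J_u$
maps onto $X^*/G$, and $G\cap J_u$ is a line, spanned by $y_u$, say. We claim
that any $d+1$ of the $y_u$ in one group are linearly independent.

Otherwise, let $u_1,\dots,u_i$, with $2\le i\le d+1$, be a minimal set in one
group that is dependent for general $G$. Consider the space of relations
\[
\{(x_1,\dots,x_i)\in J_{u_1}\times\dots\times J_{u_i}:\ x_1+\dots+x_i=0\}.
\]
By \eqref{eq:growth}, its dimension is at most $ik-(k+i-1)=(i-1)(k-1)$. By
minimality, a general $G$ contains an $(i-1)$-dimensional subspace spanned by
the components of a relation. For $k=1$ this is already impossible. For $k>1$,
rescaling a relation does not change its subspace, so these subspaces form a
family of dimension less than $(i-1)(k-1)$. Containing a given one is a
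condition of codimension $(i-1)(k-1)$ on $G$. A general $G$ thus contains none
of them, and the claim follows.

\medskip\noindent\emph{Step 3: the dimension of the family of configurations.}
Consider all surjections $\kappa:F\to\C^R$ whose first coordinate is $\lambda$
and whose kernel is a general member of $\cN$. They form an irreducible
variety of dimension $\dim\cN+Rr$. Each identifies $X$ with $\C^R$ and so
gives a tuple $(D_\nu)_\nu$ of subspaces of $\C^R$. Let $\cD$ be the closure
of the set of these tuples in the product of Grassmannians. Given the tuple,
$\kappa$ sends each standard basis vector of $F_\nu$ to a point of $D_\nu$
with prescribed nonzero first coordinate. Hence
\begin{equation}\label{eq:ND}
\dim\cN+Rr\le\dim\cD+2KM(q+d).
\end{equation}

A tangent vector to $\cD$ at a general point is a tuple of linear maps
$\phi_\nu:D_\nu\to X/D_\nu$. The dimension of $D_a\cap D_{b'}$ is locally
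constant on $\cD$, so any $x\in I_u$ extends along a curve in $\cD$ to a
vector that stays in this intersection. Its derivative represents both
$\phi_a(x)$ and $\phi_{b'}(x)$. Thus $y(\phi_ax)=y(\phi_{b'}x)$ for all
$y\in J_u$. In other words, the tangent space is annihilated by
\[
\mathcal C=\operatorname{span}\{(x\otimes y)_a-(x\otimes y)_{b'}:\
u=(a,b),\ x\in I_u,\ y\in J_u\}
\ \subset\ \bigoplus_\nu D_\nu\otimes D_\nu^\perp ,
\]
where a subscript indicates the summand. We bound $\dim\mathcal C$ from below
by reducing the second tensor factor modulo $G$ and examining the image and
the kernel.

The image is $I\otimes(X^*/G)$, where $I\subset\bigoplus_\nu D_\nu$ is spanned
by the vectors $x_a-x_{b'}$ with $x\in I_u$. We claim that $I$ has codimension
at most $R$. A functional annihilating $I$ is a family $\psi_\nu\in D_\nu^*$
with $\psi_a=\psi_{b'}$ on every $I_u$. The functional on $F$ that equals
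$\psi_\nu\circ\kappa$ on $F_\nu$ vanishes on each $N\cap E_u$, hence on $N$.
It therefore defines $\psi\in X^*$ with $\psi=\psi_\nu$ on $\Lambda_\nu$. Now
$\psi_a$ and $\psi_{b'}$ have a common extension to
$D_a+D_{b'}=\Lambda_a+\Lambda_{b'}$, and this extension must agree with
$\psi$. So $\psi_\nu=\psi$ on all of $D_\nu$, which proves the claim. The
image thus has dimension at least $\{2K(q+d+1)-R\}(k-1)$.

The kernel contains the generators with $y=y_u$. Keep only the
$2K(d+1)-(d+1)^2$ strata with $\min(a,b)\le d+1$. A relation among their
generators is a choice of $x_u\in I_u$ with
$\sum_{u\sim\nu}x_u\otimes y_u=0$ for every $\nu$. A group with index above
$d+1$ contains just $d+1$ retained strata, so Step 2 forces their $x_u$ to
vanish. Each remaining group is then left with $d+1$ strata, and their $x_u$
vanish too. The kernel thus has dimension at least
$(q+1)\{2K(d+1)-(d+1)^2\}$.

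Subtracting these two numbers from the ambient dimension $2K(q+d+1)(k+d)$
gives
\begin{equation}\label{eq:D}
\dim\cD\le2Kd(d+1)+R(k-1)+(q+1)(d+1)^2 .
\end{equation}

\medskip\noindent\emph{Step 4: the final count.}
Use $K^2+c=2KM-1$, $e=q+2d$, $k=r-e$ and $r=R-1$. By \eqref{eq:ND} and
\eqref{eq:D}, and then by \eqref{eq:R} and \eqref{eq:ints},
\begin{align*}
(K^2+c)e-nr-\dim\cN
&\ge 2Kdt+\delta-(q+1)(d+1)^2-(\delta-1)R\\
&\ge 2Kdt+\delta-2t(d+1)^2-(\delta-1)q\\
&= 2t\{d(K-d-2)-1\}+\delta-(\delta-1)q .
\end{align*}
Here $d(K-d-2)\ge t$. The nonnegative integers $\delta-1$ and $q$ sum to
$2t-1$, so their product is at most $t(t-1)$. The last line is therefore at
least $t(t-1)+\delta>0$.
\end{proof}

\begin{lemma}\label{lem:V}
Let $v\in\cA$ be general and let $V=\operatorname{span}\{v_u\}$. If
$M\le K/2$, then $V=E$. If $M>K/2$, then the $v_u$ are linearly independent
and $V\cap E_u=\C v_u$ for all $u$.
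\end{lemma}

\begin{proof}
Suppose that the $v_u$ are generically dependent. Then some $v_u$, and by
symmetry every $v_u$, generically lies in the span of the others. Fixing the
others and varying $v_u$ in $A_u$ shows that this span contains $E_u$. Hence
$V=E$. If $M\le K/2$, then $\dim E<K^2$, so dependence is forced. If $M>K/2$,
then $\dim E>K^2$, so $V=E$ is impossible and the $v_u$ are independent.

If $M\ge K$, the $K$ outcome vectors in each block are independent. An element
of $V\cap E_u$ then has coefficient zero on every stratum that appears in a
group other than $a$ and $b'$, which leaves only $u$. If $K/2<M<K$, take
$\cZ=\cA$ and $N=V$ in Lemma~\ref{lem:key}. Here $r=c$ and
$c-n=(K-1)(2M-K-1)\ge0$. If $e<n$, the lemma gives $nc<ce$, a contradiction.
So $e=n$, that is, $\dim(V\cap E_u)=1$.
\end{proof}

\subsection*{Appendix A.2: The theorems}

The proof of Theorem~\ref{thm:main} uses Theorems~\ref{thm:richY}
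and~\ref{thm:richW}, whose proofs below do not depend on it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Extend \eqref{eq:P} to the polynomial map
\[
\Phi:\Theta=\cA\times(\C^L)^{K^2}\to E\otimes\C^L,\qquad
\Phi(v,\pi)=\sum_uv_u\otimes\pi_u .
\]
This drops the constraints $\sum_u\pi_u(w)=1$, which is harmless for two
reasons. First, these sums are functions of $\Phi(\theta)$, so they are
constant on fibers. Second, our conclusions are unchanged when, for each $w$,
all the $\pi_u(w)$ are multiplied by a common positive number. Such rescalings
of the statistical parameters fill a real open set. A nonzero polynomial on
$\Theta$ is therefore not identically zero on some rescaled copy of the
statistical parameter space, and generic conclusions transfer.

Let $\Theta^\circ$ be the Zariski open set on which $d\Phi$ has maximal rank.
The image of $d\Phi_\theta$ is
\[
T_\theta=\sum_u(E_u\otimes\pi_u+v_u\otimes\C^L).
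\]

\medskip\noindent\emph{Part (a).}
If $M\ge K$, then \eqref{eq:threshold} reads $L\ge2K^2/(K+1)$, that is,
$L\ge2K-1$. The independence conditions stated after
Theorem~\ref{thm:richY} then hold generically, and that theorem applies. If
$L\ge K^2$, Theorem~\ref{thm:richW} applies. It remains to treat $K/2<M<K$ and
$L<K^2$. Put
\[
s=cL-nK^2=\dim(E\otimes\C^L)-\dim\Theta .
\]
By \eqref{eq:threshold}, $s\ge0$. Since $c$ is coprime to $K$, $s=0$ would
make $L$ a multiple of $K^2$. Hence $s>0$. As $c<K^2$, we also have $L>n$.

A functional annihilating $T_\theta$ is a linear map $\omega:E\to(\C^L)^*$
such that
\begin{equation}\label{eq:stress}
\omega(v_u)=0,\qquad \langle\omega(E_u),\pi_u\rangle=0\qquad\text{for all }u .
\end{equation}
The pairs $(\theta,\omega)$ with $\theta\in\Theta^\circ$ that satisfy
\eqref{eq:stress} form a vector bundle $\cZ$ over $\Theta^\circ$ of rank at
least $s$. It is irreducible, and $\Gamma$ acts on it. At a general point,
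$\omega\ne0$, and $\omega$ has the same rank $e\le n$ on every $E_u$. We show
that $e=n$.

Suppose that $e<n$. Let $N=\sum_u(\ker\omega\cap E_u)$, and let $r$ be its
codimension in $E$. Then $v_u\in N$, $N\cap E_u=\ker\omega\cap E_u$ and
$e\le\operatorname{rank}\omega\le r$. If $r=e$, then $\omega(E)=\omega(E_u)$
for every $u$, so $\omega(E)$ annihilates all the $\pi_u$. These span $\C^L$,
which contradicts $\omega\ne0$. Thus $r>e$, and Lemma~\ref{lem:key} applies.

Given $N$, the point $v$ varies in at most $K^2(n-e)$ dimensions. The map
$\omega$ factors through $E/N$ and varies in at most $rL$ dimensions. Given
$\omega$, each $\pi_u$ lies in a space of dimension $L-e$. Hence
\[
K^2(n+L)+s\le\dim\cZ\le\dim\cN+K^2(n-e)+rL+K^2(L-e).
\]
Using \eqref{eq:key}, and then $r<ce/n$ and $L>n$, we get
\[
s\le\dim\cN+rL-2K^2e<r(L-n)-(K^2-c)e
<\frac{ce}{n}(L-n)-(K^2-c)e=\frac en\,s .
\]
This is impossible because $s>0$ and $e<n$. So $e=n$. A general $\theta$
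therefore admits an $\omega$ satisfying \eqref{eq:stress} with
$\ker\omega\cap E_u=\C v_u$ for all $u$.

Now let $\theta$ be general, and let $\tilde\theta\in\Theta$ be any point with
$\Phi(\tilde\theta)=\Phi(\theta)$. The tangent space at $\Phi(\theta)$ to the
closure of $\Phi(\Theta)$ equals $T_\theta$ and contains $T_{\tilde\theta}$.
So $\omega$ annihilates $T_{\tilde\theta}$, and in particular
$\omega(\tilde v_u)=0$. Thus $\tilde v_u\in\C v_u\cap A_u=\{v_u\}$. The $v_u$
are independent by Lemma~\ref{lem:V}, so \eqref{eq:P} gives
$\tilde\pi_u=\pi_u$.

\medskip\noindent\emph{Part (b).}
We first show that, for general $\theta$, $\ker d\Phi_\theta$ contains a
vector $(\dot v,\dot\pi)$ with $\dot v\ne0$. If $M\le K/2$, then $V=E$, and
any $\dot v$ can be offset by some $\dot\pi$. If $M>K/2$, choose in each
$F_\nu$ a subspace of dimension $m$ containing the $K$ outcome vectors of that
group, and perturb these vectors only within it. The restricted differential
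maps a space of dimension $K^2(2m-2+L)$ to one of dimension $L(2Km-1)$. Since
\eqref{eq:threshold} fails, it has a nonzero kernel vector. This vector has
$\dot v\ne0$ because the $v_u$ are independent.

Fix $u$. By symmetry under $\Gamma$, some $\theta\in\Theta^\circ$ has a kernel
vector with $\dot f_u\ne0$. Let $\eta\in\R^M$ list the outcome values, so that
$\dot\tau_u=\eta^\top(\dot f_u-\dot g_u)$. Apply to all treated blocks an
invertible matrix whose columns sum to one. This preserves $\Theta^\circ$,
sends kernel vectors to kernel vectors, and leaves $\dot g_u$ unchanged. It
can send $\dot f_u$ to any nonzero vector with sum zero. As $\eta$ is not
constant, some choice gives $\dot\tau_u\ne0$.

The kernels form a vector bundle on $\Theta^\circ$, so the existence of a
kernel vector with $\dot\tau_u\ne0$ is a Zariski open condition. It therefore
holds generically, for all $u$ at once. At a real $\theta$ the vector can be
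taken real. By the constant rank theorem, it is tangent to a real curve
through $\theta$ on which $\Phi$ is constant. If $\theta$ has positive
entries, the nearby points of this curve are valid parameters with the same
observed distribution and different values of $\tau_u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:richY}]
Take any parameter satisfying \eqref{eq:mix}. The $K$-dimensional space
$\cR_\nu$ lies in the span of the $K$ vectors $\pi_u$ with $u\sim\nu$, so
these vectors are a basis of $\cR_\nu$. Hence $\pi_{ab}$ is a nonzero multiple
of $x_{ab}$. The vectors $x_{ab}$ with $a$ fixed are then independent, and
$\sum_b\pi_{ab}=p_a(\R)$ determines the multiples. Finally, $f_{ab}(B)$ and
$g_{ab}(B)$ are the coordinates of $p_a(B)$ and $p_{b'}(B)$ in these bases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:richW}]
Take any parameter satisfying \eqref{eq:P}. Since $P$ has rank $K^2$, the
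$v_u$ are a basis of its column space. So $v_{ab}$ lies on the stated line and
is fixed by its normalization, and \eqref{eq:P} then determines the $\pi_u$.
If $L\ge K^2$, the $\pi_u$ are generically independent, and the column space
of $P$ is the span of the $v_u$. Lemma~\ref{lem:V} gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take any member of the model with the given observed distribution. Let $\ell$
be a bounded linear functional on the finite signed measures that vanishes on
$\bar\cR_a$. The continuous function $\xi(b)=\rho(a,b)\ell(Q_{ab})$ satisfies
$\int\xi(b)f_{ab}\,\mu(db)=0$, so $\xi=0$. By the Hahn--Banach theorem,
$Q_{ab}\in\bar\cR_a$. Likewise $Q_{ab}\in\bar\cR_{b'}$. Thus $Q_{ab}$ is the
only probability measure in the intersection, and it is identified. By
injectivity of $\{Q_{ab}\}_b$, the measure $\bar p_a(B)$ determines
$f_{ab}(B)\rho(a,b)$ for all $b$. Taking $B=\R$ gives $\rho$, and then
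$f_{ab}$ follows. The control arm gives $g_{ab}$ in the same way.
\end{proof}

\section*{Appendix B: Proofs of the corollary and the proposition}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Two distinct probability distributions are linearly independent, so the
conditions stated after Theorem~\ref{thm:richY} hold. If $L=3$ and $Y$ is
binary, then $p_\nu(\{0\})\times p_\nu(\{1\})$ is normal to the plane
$\cR_\nu$. The cross product of the normals of two distinct planes spans their
intersection.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:empty}]
Label the values of $(Y_1,Y_0)$ by $t=0,\dots,M^2-1$, and put $T=2M^2$. Fix
$w$, $t$ and a square $\Delta$, and cut each side of $\Delta$ into $T$ equal
intervals. Condition on $W=w$, $(Y_1,Y_0)=t$ and $U\in\Delta$. Let $\alpha_i$
be the probability that $S_1$ falls in its $i$th interval, and let $\beta_j$
be the probability that $S_0$ falls in its $j$th interval. By the conditions
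on the density, all these probabilities are $1/T+O(1/N)$, uniformly.

The pairs $(i,j)$ with $j-i\in\{2t,2t+1\}$ modulo $T$ are the edges of a
single cycle through the $2T$ intervals. This bipartite graph is connected, so
the linear map from edge weights to their two margins is onto the pairs of
margins with equal totals. The constant weights $1/(2T)$ give uniform margins.
For large $N$, correcting them by a fixed linear right inverse gives positive
weights $\gamma_{ij}$ with margins $\alpha$ and $\beta$, measurably in $w$.

Replace the conditional distribution of $U$ as follows. Draw $(i,j)$ with
probability $\gamma_{ij}$. Then draw $S_1$ and $S_0$ independently from their
original marginal distributions, conditioned on intervals $i$ and $j$. Do this
for all $w$, $t$ and $\Delta$, and assign $Z$ given $W$ as before. The
distribution of $(S_z,Y_z)$ given $W$ is unchanged for $z=0,1$, and so are the
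probabilities in the statement. Different values of $t$ now occupy disjoint
sets of subsquares, and these sets do not depend on $w$. Hence $(Y_1,Y_0)$ is
a function of $U$, and Assumption~\ref{a:aux} holds.
\end{proof}

\end{document}
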